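# LM Tests and Model Selection with a Data-Driven Number of Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the series-based Lagrange Multiplier (LM) test, and the upward and downward testing procedures of Korolev (2018b), when the number of spline knots is first chosen by an information criterion. With at most three regressors, the selected number of knots is asymptotically normal at a nonstandard rate. Its ratio to a deterministic sequence tends to one, but it cannot be treated as deterministic. After AIC, HQIC or generalized cross-validation, the LM test rejects a correct semiparametric model with probability approaching one. After BIC, the statistic is asymptotically normal with a positive mean. The test has correct size if and only if the penalty per parameter grows faster than $\ln n$. I obtain the shift in closed form and characterize the critical values for which upward and downward testing are consistent. Adding one knot to the selected number restores the standard normal limit, and averaging over several added knots increases local power.

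## 1 Introduction

This paper asks whether the number of series terms can be chosen from the data before a semiparametric model is tested. Korolev (2018b) selects among parametric, partially linear, additive and nonparametric regressions using the LM statistic of Korolev (2018a). All candidate models share one deterministic number of terms per regressor. His upward testing (UT) and downward testing (DT) procedures allow any critical value that diverges, provided it does not diverge too fast. The choice of the number of terms is left open.

A researcher who does not yet know which restricted model is correct has an obvious way to proceed. She can apply AIC, BIC or generalized cross-validation (GCV) to the unrestricted regression and use the result in every test. This looks harmless, because the selected number divided by a deterministic sequence converges to one.

I show that it is not harmless for splines with equally spaced knots. Adding one knot moves all the others. As a result, the LM statistics at adjacent numbers of knots have a limiting correlation $\rho$ strictly below one. The criterion has many nearly equivalent candidates, and it favors those that happen to fit the noise well. With $d\le3$ regressors, splines of order $q$ and a penalty of $\lambda_n$ per parameter, the null distribution of the LM statistic shifts to the right by

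$$
\mu_n=(1-\rho)\sqrt{\frac{(4-d)\ln n}{2(2q+d)\,\{1-\rho+(\lambda_n-1)d/q\}}}. \tag{1.1}
$$

The constant $\rho$ depends only on $q$ and $d$, so the shift involves no unknown parameters.

Series-based specification tests with a deterministic number of terms are developed by Hong and White (1995), Donald, Imbens and Newey (2003), Gupta (2018) and Korolev (2018a). Horowitz and Spokoiny (2001), Guay and Guerre (2006) and Breunig and Chen (2024) build a search over tuning parameters into the test itself. Kang (2021) adjusts confidence intervals for a search over the number of terms. Eubank and Hart (1992) study order selection under a parametric null, where the selected order stays bounded. Under a semiparametric null it diverges, and the problem is different.

The closest results concern kernels. Härdle, Hall and Marron (1988) show that a cross-validated bandwidth is asymptotically normal, with relative error of order $n^{-1/10}$. Hsiao, Li and Racine (2007) show that a kernel specification test keeps its standard normal limit when the bandwidths are cross-validated. For series estimators, Li (1987) proves that Mallows' criterion and GCV are asymptotically optimal for estimation. I am not aware of an earlier limit law for the selected number of knots or for the test that follows it.

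The proofs use several known ideas. The leading term of the spline approximation error goes back to Barrow and Smith (1978); I need the next term, and the dependence across numbers of knots. The Gaussian approximation adapts the method of Chernozhukov, Chetverikov and Kato (2013) and Koike (2019) to the location of a maximum. Averaging over partitions appears in Scott (1985) for histograms and in Hall (1985) for chi-square tests.

Section 2 sets up the problem and Section 3 gives the limit laws. Section 4 applies them to UT and DT. Section 5 corrects the test, and Section 6 concludes. All proofs are in Appendix A.

## 2 Setup and Definitions

### 2.1 Classes of Models

The data satisfy

$$Y_i=g(X_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid X_i]=0,\qquad X_i\in[0,1]^d .$$

A *component* is a tensor product of $d$ subspaces of $L^2[0,1]$, each of which is the constants, the affine functions, or all of $L^2[0,1]$. A *model* $s$ is a sum $\mathcal H_s$ of components. This sum is closed, because the projections on the components commute. Linear, partially linear, additive and varying coefficient models are all of this form.

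Model $s$ is *correct* if $g\in\mathcal H_s$. The researcher has a list $\mathcal S$ of models that includes the nonparametric model $L^2([0,1]^d)$. Every other model is called *restricted*.

### 2.2 Series Methods

Fix $q\ge2$. Let $\mathbb S_u$ be the splines of degree $q-1$ on $[0,1]$ with simple knots $1/u,\dots,(u-1)/u$. The unrestricted series space is $V_u=\mathbb S_u^{\otimes d}$, of dimension $k(u)=(u+q-1)^d$.

The series form $W_{s,u}\subset V_u$ of model $s$ replaces each factor $L^2[0,1]$ by $\mathbb S_u$. It has dimension $m_s(u)$ and imposes $r_s(u)=k(u)-m_s(u)$ restrictions. For a restricted model, $m_s(u)=O(u^{d-1})$.

Let $H_u$ and $H_{s,u}$ be the $n\times n$ least squares projection matrices for $V_u$ and $W_{s,u}$. The LM statistic is

$$
t_s(u)=\frac{\xi_s(u)-r_s(u)}{\sqrt{2r_s(u)}},\qquad
\xi_s(u)=\frac{Y'(H_u-H_{s,u})Y}{Y'(I-H_{s,u})Y/n}.
$$

It is set to zero for the nonparametric model.

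### 2.3 Knot Selection Criterion

Let $RSS(u)=Y'(I-H_u)Y$. The selected value $\hat u$ minimizes

$$
IC(u)=n\ln\{RSS(u)/n\}+\lambda_nk(u)\quad\text{over }\{u\ge1:k(u)\le\sqrt n\}.
$$

AIC, HQIC and BIC correspond to $\lambda_n=2$, $2\ln\ln n$ and $\ln n$. GCV replaces the penalty by $-2n\ln(1-k(u)/n)=2k(u)+O(1)$. The remainders in the proofs absorb this $O(1)$ term, so every result for AIC also holds for GCV.

## 3 Asymptotic Theory

**Assumption 1.** The pairs $(Y_i,X_i)$ are i.i.d., $d\le3$, and $X_i$ has a positive density $f\in C^2([0,1]^d)$.

**Assumption 2.** $E[\varepsilon_i^2\mid X_i]=\sigma^2>0$, and $E[\varepsilon_i^4\mid X_i]$ is bounded.

The next assumption makes the selected number of knots diverge. Among smooth functions, it excludes only polynomials of degree less than $q$ in each variable.

**Assumption 3.** $g\in C^{q+2}([0,1]^d)$ and

$$b_0:=c_q\sum_{j=1}^dE\big[(\partial_j^qg(X_i))^2\big]>0,\qquad\text{where } c_q=\sum_{m\ne0}(2\pi m)^{-2q}.$$

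**Assumption 4.** $\liminf\lambda_n>1$, and $\lambda_n=O((\ln n)^C)$ for some $C$.

The value of $u$ that balances approximation error against the penalty is

$$u_*=\left(\frac{2qb_0n}{d(\lambda_n-1)\sigma^2}\right)^{1/(2q+d)}.$$

Put $k_*=u_*^d$. The correlation in (1.1) is $\rho=\rho_q^d$, where

$$
\rho_q=\int_0^1\frac{\sum_{j\in\mathbb Z}(t+j)^{-4q}}{\big(\sum_{j\in\mathbb Z}(t+j)^{-2q}\big)^2}\,dt\in(0,1).
$$

For linear splines $\rho_2=(56+3\sqrt3)/70\approx0.874$, and for cubic splines $\rho_4\approx0.94$. Finally, let

$$
\tau_n=\frac{(\lambda_n-1)d}{q},\qquad \nu_n=1-\rho+\tau_n,\qquad \ell_n=\sqrt{\frac{(4-d)\ln n}{2(2q+d)}},
$$

so that $\mu_n=(1-\rho)\ell_n/\sqrt{\nu_n}$.

**Theorem 1.** *Under Assumptions 1–4,*

$$
\frac{\hat u-u_*}{w_n}\xrightarrow{d}N(0,1),\qquad\text{where } w_n^2=\frac{\sqrt{2\nu_n}\;u_*^{2-d/2}}{(\lambda_n-1)\,d\,(2q+d)\,\ell_n}.
$$

For AIC, one regressor and linear splines, the relative error of $\hat u$ is of order $n^{-1/20}(\ln n)^{-1/4}$. A second-order kernel estimates $g$ at the same rate as these splines, but its selected bandwidth has relative error $n^{-1/10}$.

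The next theorem is the main result. Its hypotheses require $d\in\{2,3\}$, since a restricted model with one regressor is linear.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $s$ be a correct restricted model. Then $t_s(\lfloor u_*\rfloor)\xrightarrow{d}N(0,1)$, whereas*

$$
\frac{t_s(\hat u)-\mu_n}{\varsigma_n}\xrightarrow{d}N(0,1),\qquad \varsigma_n^2=1-\frac{(1-\rho)^2}{\nu_n}.
$$

*In particular:*

1. *If $\lambda_n/\ln n\to0$, then $P(t_s(\hat u)>z)\to1$ for every $z$.*
2. *If $\lambda_n/\ln n\to\kappa\in(0,\infty)$, then*
$$t_s(\hat u)\xrightarrow{d}N\left((1-\rho)\sqrt{\frac{q(4-d)}{2\kappa d(2q+d)}},\;1\right).$$
3. *The one-sided test with a standard normal critical value has correct asymptotic size if and only if $\lambda_n/\ln n\to\infty$.*

Near $u_*$, the criterion has two sources of noise that change from one value of $u$ to the next. The first is the changing part of the LM statistic, with variance $1-\rho$. The second is the inner product of the errors with the approximation error, with variance $\tau_n$. Selection pushes their sum about $\ell_n$ standard deviations above zero, and the LM statistic receives the share $(1-\rho)/\nu_n$. A larger penalty reduces this share, and BIC reduces it just enough to keep the shift bounded.

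**Remark 1.** At $u_*$, the sum of squared approximation errors is of order $\lambda_nk_*$. Korolev (2018b) requires it to be $o(\sqrt{k_*})$. The first statement of Theorem 2 shows that this undersmoothing is unnecessary here, so the distortion is due to selection alone.

**Remark 2.** The divergence is slow. With linear splines and $d=2$, AIC gives $\mu_n\approx0.087\sqrt{\ln n}$, which is about $0.25$ at $n=5{,}000$. BIC gives $\mu_n\to0.096$. These are values of the asymptotic formula, and I make no claim about its accuracy in small samples.

## 4 Upward and Downward Testing Procedures

Given a critical value $\gamma_n>0$, call model $s$ accepted if $t_s(\hat u)\le\gamma_n$. The UT procedure finds the smallest dimension $m_s(\hat u)$ at which some model is accepted. The DT procedure finds the smallest dimension such that some model is accepted there and at every larger dimension in the list. Each then picks the model of that dimension with the smallest statistic.

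A procedure is *consistent* if, with probability approaching one (w.p.a. 1), it picks a model of least dimension among the correct ones. As in Korolev (2018b), DT needs a list without gaps: for all large $u$, every dimension in the list above that of the smallest correct model is attained by a correct model.

**Theorem 3.** *Let Assumptions 1–4 hold, let $\mathcal S$ contain a correct restricted model, and let $\gamma_n=o(n/\sqrt{k_*})$. Then UT picks a correct model of least dimension with probability*

$$\Phi\big((\gamma_n-\mu_n)/\varsigma_n\big)+o(1).$$

*Apart from an event of probability $o(1)$, it otherwise picks the nonparametric model. Hence UT is consistent if and only if $\gamma_n-\mu_n\to\infty$. The same statements hold for DT if the list has no gaps.*

Thus $\gamma_n\to\infty$ is no longer sufficient. With AIC and $\gamma_n=\ln\ln n$, both procedures discard every correct restricted model w.p.a. 1. The value $\gamma_n=0.05\sqrt n$ used in Korolev's simulations remains consistent.

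## 5 A Corrected Test

The favorable noise belongs to one configuration of knots, so it can be removed by changing that configuration. For fixed $L\ge1$, define

$$
\bar t_{s,L}=\frac{t_s(\hat u+1)+\dots+t_s(\hat u+L)}{\sqrt{L+L(L-1)\rho}}.
$$

For a function $\eta$, let $\Delta_s(\eta)=\inf_{h\in\mathcal H_s}E[(\eta(X_i)-h(X_i))^2]$.

**Theorem 4.** *Let the conditions of Theorem 2 hold. Replace the regression function by $g+\delta_n\eta$, where $\eta\in C^q([0,1]^d)$ and $\delta_n=\sigma(2k_*)^{1/4}n^{-1/2}$. Then*

$$
\bar t_{s,L}\xrightarrow{d}N\left(\frac{\Delta_s(\eta)}{\sqrt{\rho+(1-\rho)/L}},\;1\right),
\qquad t_s(\lfloor u_*\rfloor)\xrightarrow{d}N(\Delta_s(\eta),1).
$$

Taking $\eta=0$ shows that the corrected test has correct size under every penalty allowed by Assumption 4. With $L=1$, the researcher adds one knot and runs the usual test. This matches the local power of the infeasible test at $u_*$. Every $L\ge2$ gives strictly higher local power when $\Delta_s(\eta)>0$.

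## 6 Conclusion

Choosing the number of equally spaced knots by a standard criterion changes the null distribution of the semiparametric LM test. The shift diverges for AIC, HQIC and GCV, and it converges to a positive constant for BIC. It determines which critical values make UT and DT consistent, and it disappears when one knot is added.

I have not treated the heteroskedasticity robust statistic, or the case $d\ge4$, where $u_*^{1-d/4}$ no longer diverges. For nested bases such as power series, the analogue of $\rho$ equals one and the mechanism studied here is absent.

## Appendix A. Proofs

Rescale so that $\sigma=1$. The constants $c,C>0$ may change from line to line. I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_f$ for the norm of $L^2(f)$. In matrix expressions, a function stands for its vector of sample values. Note that

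$$u_*\le Cn^{1/5},\qquad n^c\le k_*\le Cn^{3/7},\qquad nb_0u_*^{-2q}=\tau_nk_*/2 . \tag{A.1}$$

I use four standard facts.

**(F1)** If a symmetric matrix has bounded bandwidth and eigenvalues in $[c,C]$, the entries of its inverse are at most $C'e^{-c'|i-j|}$ in absolute value. The constants do not depend on its size (Demko, Moss and Smith, 1984).

**(F2)** Let $A_i$ be independent centered $k_1\times k_2$ matrices with $\|A_i\|\le K$. If $\|\sum EA_iA_i'\|$ and $\|\sum EA_i'A_i\|$ are at most $V$, then
$$P\big(\|\textstyle\sum A_i\|\ge x\big)\le(k_1+k_2)\exp\{-x^2/(2V+2Kx/3)\}$$
(Tropp, 2012, Theorem 1.6).

**(F3)** If $U_i$ are jointly Gaussian standard normal variables with correlations $|r_{ij}|\le\bar r<1$, then
$$\Big|P(U_i\le x_i\ \forall i)-\prod_i\Phi(x_i)\Big|\le C(\bar r)\sum_{i<j}|r_{ij}|\exp\Big\{-\frac{x_i^2+x_j^2}{2(1+\bar r)}\Big\}$$
(Leadbetter, Lindgren and Rootzén, 1983, Theorem 4.2.1).

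**(F4)** Let $\varepsilon_i$ be independent with mean zero, variance one and bounded fourth moments. For a vector $a$ and a matrix $A$ with zero diagonal,
$$E(a'\varepsilon)^4\le C|a|^4,\qquad E(\varepsilon'A\varepsilon)^4\le C\|A\|_F^4,\qquad E\Big(\sum a_i(\varepsilon_i^2-1)\Big)^2\le C|a|^2 .$$
The first two bounds follow from Burkholder's inequality.

### A.1 Spline Spaces

Let $\pi_u$ be the projection on $\mathbb S_u$ under Lebesgue measure, and let $\Pi_u^0=\pi_u^{\otimes d}$. Let $\Pi_u$ be the projection on $V_u$ in $L^2(f)$. Put $R_u=g-\Pi_u^0g$. Since $\pi_u$ reproduces affine functions,

$$\Pi_u^0\mathcal H_s=W_{s,u}\subset\mathcal H_s. \tag{A.2}$$

Let $N_i$ be the uniform tensor B-splines restricted to the cube. On each cell, the active B-splines are a rescaled copy of one fixed polynomial basis. Hence $\int(\sum a_iN_i)^2\asymp u^{-d}\sum a_i^2$.

Let $\psi$ be Lipschitz and $h=\sum a_iN_i$. Comparing $\psi h$ with $\sum a_i\psi(x_i)N_i$, where $x_i\in\operatorname{supp}N_i$, gives the standard bound

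$$\operatorname{dist}_{L^2}(\psi h,V_u)\le Cu^{-1}\|h\|_{L^2}. \tag{A.3}$$

**Lemma A.1.**

*(a) $\|R_u\|_\infty\le Cu^{-q}$ and $\|\Pi_uR_u\|_f\le Cu^{-q-1}$.*

*(b) $\|R_u\|_f^2=b_0u^{-2q}+b_1u^{-2q-1}+O(u^{-2q-2})$ for a constant $b_1$.*

*(c) For $u\le v\le2u$,*
$$(uv)^qE[R_u(X_i)R_v(X_i)]=b_0\Gamma(v-u)+O\big((1+v-u)/u\big).$$
*Here $\Gamma$ is a correlation function on $\mathbb Z$ with $|\Gamma(l)|\le C/|l|$ and $\bar r:=\sup_{l\neq0}|\Gamma(l)|<1$.*

*Proof.* **Step 1: one variable.** For a bounded interval $I$ with integer endpoints, let $\pi_I$ be the projection on splines on $I$ with integer knots. By (F1), applied to the Gram matrix of the B-splines, its kernel is bounded by $Ce^{-c|z-y|}$.

Write $\mathcal E h=h-\pi_uh$. Since $\pi_u$ reproduces polynomials of degree less than $q$, Taylor's formula gives

$$\|\mathcal Eh\|_\infty\le Cu^{-j}\|h^{(j)}\|_\infty,\qquad 0\le j\le q. \tag{A.4}$$

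For $h\in C^{q+2}$ it also gives

$$\mathcal Eh(x)=\sum_{j=q}^{q+1}u^{-j}h^{(j)}(x)A_{[0,u],j}(ux)+O\big(u^{-q-2}\|h^{(q+2)}\|_\infty\big). \tag{A.5}$$

Here $A_{I,j}(z)=(p-\pi_Ip)(z)$ with $p(y)=(y-z)^j/j!$. These functions are uniformly bounded.

Let $z\in I\subset I'$ and $e=p-\pi_{I'}p$. Then $A_{I',j}(z)-A_{I,j}(z)=(\pi_Ie)(z)$ and $|e(y)|\le C(1+|y-z|)^j$. On $I$, the function $e$ is orthogonal to every B-spline whose support misses $I'\setminus I$. By (F1),

$$|A_{I',j}(z)-A_{I,j}(z)|\le C\exp\{-c\operatorname{dist}(z,I'\setminus I)\}.$$

So $A_{I,j}$ has limits as $I$ increases to a half-line or to $\mathbb R$, and the limits obey the same bound. Compare $[0,u]$ with $[0,\infty)$ when $z\le u/2$, and with $(-\infty,u]$ otherwise. This yields

$$A_{[0,u],j}(z)=A_{\mathbb R,j}(z)+A_j^-(z)+A_j^+(u-z)+O(e^{-cu}). \tag{A.6}$$

The function $A_{\mathbb R,j}$ has period one. The boundary terms $A_j^\pm(z)=O(e^{-cz})$ do not depend on $u$.

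Let $\beta$ be the periodic extension of the $q$th Bernoulli polynomial on $[0,1]$, divided by $q!$. It has mean zero and Fourier coefficients $|\hat\beta_m|=|2\pi m|^{-q}$ for $m\ne0$. When $j=q$, the function $p-\beta$ is a spline, so $A_{I,q}=\beta-\pi_I\beta$. The integer translates of a B-spline sum to one, so $\beta$ is orthogonal to every B-spline supported in $I$. By (F1) again, $A_{\mathbb R,q}=\beta$.

A product of two functions of the form (A.6) has the same form. Let $P_u$ be such a product, let $\bar P$ be the mean of its periodic part, and let $F\in C^2$. Then

$$\int_0^1F(x)P_u(ux)\,dx=\bar P\int_0^1F+\frac{c_-F(0)+c_+F(1)}u+O(u^{-2}\|F\|_{C^2}), \tag{A.7}$$

with $c_\pm$ independent of $u$ and $F$. For the periodic part, this follows by integrating by parts twice, since $u$ is an integer. For the boundary terms, it follows by expanding $F$ at the endpoints. If $F$ is only $C^1$, the first term approximates the integral with error $O(1/u)$.

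**Step 2: several variables.** Let $\mathcal E_j$ act on coordinate $j$. Expand $\Pi_u^0=\prod_j(I-\mathcal E_j)$ and use (A.4) with $q\ge2$. This gives, uniformly on the cube,

$$R_u=\sum_j\mathcal E_jg+O(u^{-q-2}).$$

The first bound in (a) follows. For $h\in V_u$, orthogonality of $R_u$ to $V_u$ and (A.3) give $|\int R_uhf|\le Cu^{-q-1}\|h\|_f$. This is the second bound.

For $j\ne j'$, (A.4) gives

$$\int(\mathcal E_jg)(\mathcal E_{j'}g)f=\int(\mathcal E_jg)\,\mathcal E_j(f\mathcal E_{j'}g)=O(u^{-2q-2}).$$

To evaluate $\int(\mathcal E_jg)^2f$, square (A.5), apply (A.7) in coordinate $j$, and integrate over the other coordinates. Since $\int_0^1\beta^2=c_q$, this proves (b).

**Step 3: two numbers of knots.** By (A.5) and (A.6), $u^qR_u-\sum_j\beta(ux_j)\partial_j^qg$ is bounded and has $L^1$ norm $O(1/u)$. Products involving different coordinates integrate to $O(1/u)$, by integration by parts. Hence

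$$(uv)^qE[R_uR_v]=\int_0^1G(z)\beta(uz)\beta(vz)\,dz+O(1/u),$$

where $G(z)=\sum_j\int f\,(\partial_j^qg)^2\,dx_{-j}\big|_{x_j=z}$ is nonnegative and $C^2$.

Expand both factors $\beta$ in Fourier series. The term $(m,m')$ has frequency $mu-m'v$, and the Fourier coefficient of $G$ at frequency $l$ is $O(1/|l|)$. If $m\ne m'$, then $|mu-m'v|\ge u/2$ unless $|m'|(v-u)>u/2$. So these terms total $O((1+v-u)/u)$. The terms with $m=m'$ total $b_0\Gamma(v-u)$, where

$$\Gamma(l)=b_0^{-1}\sum_{m\ne0}(2\pi m)^{-2q}\int_0^1G(z)\cos(2\pi mlz)\,dz .$$

This is a mixture of cosines with $\Gamma(0)=1$, so it is a correlation function. It is $O(1/|l|)$. For $l\ne0$ we have $|\Gamma(l)|<1$, because $|\cos(2\pi mlz)|<1$ almost everywhere. ∎

**Lemma A.2.** *For $u<v\le2u$, $\operatorname{tr}(\Pi_u\Pi_v)=u^d\{\rho+O((v-u)/u)\}$.*

*Proof.* Multiplication by $\sqrt f$ maps $L^2(f)$ isometrically onto $L^2$. The spaces $\sqrt fV_u$ and $V_u$ have the same dimension. By (A.3), their projections therefore differ by $O(1/u)$ in operator norm. Thus

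$$\operatorname{tr}(\Pi_u\Pi_v)=\{\operatorname{tr}(\pi_u\pi_v)\}^d+O(u^{d-1}).$$

Periodic splines have codimension $q-1$ in $\mathbb S_u$. Replacing $\pi_u$ and $\pi_v$ by their periodic versions changes $\operatorname{tr}(\pi_u\pi_v)$ by $O(1)$.

The periodic space is spanned by the $u$ translates of one B-spline. Its Fourier coefficients have moduli proportional to $|\operatorname{sinc}(m/u)|^q$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The space therefore splits into orthogonal lines, one for each residue class of frequencies modulo $u$. Put

$$\omega(t)=\frac{\operatorname{sinc}^{2q}t}{\sum_j\operatorname{sinc}^{2q}(t+j)}.$$

In the Fourier basis, entry $(m,m')$ of the projection has modulus $\{\omega(m/u)\omega(m'/u)\}^{1/2}$ if $u$ divides $m-m'$, and is zero otherwise. Also,

$$|\omega(t)|+|\omega'(t)|\le C(1+|t|)^{-2},\qquad \sum_m\omega(m/u)=u,\qquad \int_{\mathbb R}\omega^2=\rho_q.$$

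The terms of the trace with $m=m'$ sum to

$$\sum_m\omega(m/u)\omega(m/v)=\sum_m\omega(m/u)^2+O(v-u)=u\rho_q+O(v-u).$$

In the other terms, $l=m-m'$ is a nonzero multiple of $\operatorname{lcm}(u,v)\ge uv/(v-u)$. For each such $l$, the sum over $m$ is at most $Cu(1+|l|/u)^{-2}$ in absolute value. These terms total $O((v-u)^2/u)$. ∎

### A.2 Expansion of the Criterion and the Statistic

Let $\phi_u$ be an orthonormal basis of $V_u$ in $L^2(f)$, and let $\psi_u=(\phi_u',u^qR_u)'$. Then $|\psi_u|^2\le Ck(u)$ and $\|E\psi_u\psi_u'\|\le C$. By (F2), w.p.a. 1, for all $u\le v$ in the search range,

$$\Big\|\frac1n\sum_i\psi_u(X_i)\psi_v(X_i)'-E\psi_u\psi_v'\Big\|\le\sqrt{k(v)/n}\,\ln n. \tag{A.8}$$

From now on I condition on an arbitrary sequence of designs satisfying (A.8). The limits do not depend on this sequence, so they also hold unconditionally. By (A.8), $(H_{s,u})_{ii}\le(H_u)_{ii}\le Ck(u)/n$.

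Define

$$T_u=\frac{\sum_{i\ne j}(H_u)_{ij}\varepsilon_i\varepsilon_j}{\sqrt{2k_*}},\qquad S_u=-\frac{2\varepsilon'R_u}{\sqrt{2k_*}},$$

$$\Psi(x)=n(b_0x^{-2q}+b_1x^{-2q-1})+(\lambda_n-1)(x+q-1)^d.$$

Let $\mathcal J$ and $\mathcal J'$ be the sets of integers within $u_*^{15/16}$ and $2u_*^{15/16}$ of $u_*$.

**Lemma A.3.**

*(a) $\hat u/u_*\xrightarrow{p}1$.*

*(b) Uniformly in $u\in[u_*/2,2u_*]$,*
$$IC(u)-n\ln(|\varepsilon|^2/n)=\Psi(u)-\sqrt{2k_*}\,(T_u+S_u)+O_p(\sqrt{k_*}\,n^{-c}).$$

*(c) If $s$ is correct and restricted, then $t_s(u)=(1+O_p(n^{-c}))T_u+O_p(n^{-c})$ uniformly on $\mathcal J'$.*

*(d) If $s$ is incorrect, then $\min_{u\in\mathcal J'}t_s(u)\ge cn/\sqrt{k_*}$ w.p.a. 1.*

*Proof.* Start from the identity

$$RSS(u)-|\varepsilon|^2=|R_u|^2-|H_uR_u|^2+2\varepsilon'(I-H_u)R_u-\varepsilon'H_u\varepsilon. \tag{A.9}$$

(a) Put $\mathcal R(u)=nu^{-2q}+k(u)$ and $\tilde b(u)=\|g-\Pi_ug\|_f^2$. A spline in $C^q$ is a polynomial of degree less than $q$ in each variable, so $\tilde b(u)>0$ for every $u$. By Lemma A.1, $\tilde b(u)\sim b_0u^{-2q}$. By (A.8), the first two terms of (A.9) sum to $n\tilde b(u)(1+o(1))$, uniformly over the search range.

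By (F4), the probability that the last two terms differ from $-k(u)$ by more than $\epsilon\mathcal R(u)$ is at most $C_\epsilon\{\mathcal R(u)^{-2}+n^{-1}\}$. These bounds sum to $o(1)$ over the search range. Therefore, uniformly,

$$RSS(u)-|\varepsilon|^2=n\tilde b(u)-k(u)+o_p(\mathcal R(u)). \tag{A.10}$$

Taking logarithms,

$$IC(u)-n\ln(|\varepsilon|^2/n)=(1+o_p(1))\{n\ln(1+\tilde b(u))+(\lambda_n-1)k(u)\}.$$

The expression in braces is at least $c(nu^{-2q}+\lambda_nu^d)$. At $u=xu_*$, its ratio to $(\lambda_n-1)k_*$ converges to $\frac d{2q}x^{-2q}+x^d$, locally uniformly in $x>0$. This limit has its unique minimum at $x=1$, which proves (a).

(b) By (A.1), (A.8) and Lemma A.1,

$$|R_u|^2+(\lambda_n-1)k(u)=\Psi(u)+O\big(\lambda_nk_*\{u_*^{-2}+\sqrt{k_*/n}\,\ln n\}\big),$$

$$|H_uR_u|^2=O\big(\lambda_nk_*\{u_*^{-2}+k_*(\ln n)^2/n\}\big).$$

Both remainders are $O(\sqrt{k_*}n^{-c})$, because $d\le3$ and $k_*\le Cn^{3/7}$.

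There are at most $2u_*\le2k_*$ values of $u$. So (F4) and a union bound give

$$\max_u|\varepsilon'H_uR_u|=O_p(u_*^{1/4}k_*^{1/4}n^{-c}),\qquad \max_u\Big|\sum_i(H_u)_{ii}(\varepsilon_i^2-1)\Big|=O_p(k_*\sqrt{u_*/n}).$$

Both are $O_p(\sqrt{k_*}n^{-c})$. Finally, (A.10) is $O_p(\lambda_nk_*)=o_p(\sqrt n)$, and $|\varepsilon|^2=n+O_p(\sqrt n)$. Hence

$$n\ln(RSS(u)/|\varepsilon|^2)=RSS(u)-|\varepsilon|^2+o_p(1).$$

Substituting (A.9) proves (b).

(c) Let $B_u=H_u-H_{s,u}$. By (A.2), $B_uY=B_u(R_u+\varepsilon)$. Since $|B_uR_u|\le|H_uR_u|$, the terms involving $R_u$ are bounded as in (b). The centered diagonal terms are also bounded as in (b). By (F4), the off-diagonal part of $\varepsilon'H_{s,u}\varepsilon$ is uniformly $O_p(u_*^{1/4}\sqrt{k_*/u_*})$. Thus

$$Y'B_uY=r_s(u)+\sqrt{2k_*}\,T_u+O_p(\sqrt{k_*}n^{-c}).$$

By (F4), $\max_u|T_u|=O_p(u_*^{1/4})$, so this is $O_p(k_*)$. The denominator of $\xi_s(u)$ is then $(RSS(u)+Y'B_uY)/n=1+O_p(n^{-1/2})$. Since $r_s(u)/k_*=1+O(n^{-c})$ on $\mathcal J'$, (c) follows.

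(d) For $\eta\in C^q$, (A.4) and (A.8) give $|B_u\eta|/\sqrt n=\operatorname{dist}_f(\Pi_u^0\eta,W_{s,u})+o(1)$. The operators $\Pi_u^0$ converge strongly to the identity. With (A.2), this yields

$$|B_u\eta|^2/n\to\Delta_s(\eta)\quad\text{uniformly on }\mathcal J'. \tag{A.11}$$

For an incorrect model, $\Delta_s(g)>0$ because $\mathcal H_s$ is closed. Also $|B_u\varepsilon|^2\le\varepsilon'H_u\varepsilon=O_p(k_*)$ uniformly. The denominator of $\xi_s(u)$ is at most $|Y|^2/n$, which is at most $C$ w.p.a. 1. So $\xi_s(u)\ge cn$ on $\mathcal J'$ w.p.a. 1. ∎

Let $u^\circ$ minimize $\Psi$ on $[u_*/2,2u_*]$, and put

$$D_u=\frac{\Psi(u)-\Psi(u^\circ)}{\sqrt{2k_*\nu_n}},\qquad \Lambda^2=w_n^2\ell_n .$$

On this interval $\Psi''\asymp\lambda_nk_*/u_*^2$, and $\Psi'(u_*)=O(\lambda_nk_*/u_*^2)$. Hence $u^\circ=u_*+O(1)$. Within $u_*^{15/16}$ of $u_*$,

$$\Psi''=(1+O(n^{-c}))(\lambda_n-1)d(2q+d)k_*/u_*^2.$$

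Therefore

$$D_u=(1+O(n^{-c}))\frac{(u-u^\circ)^2}{2\Lambda^2},\qquad u\in\mathcal J. \tag{A.12}$$

On the rest of $[u_*/2,2u_*]$ we have $D_u\ge cu_*^{3/8}$, because $\Lambda^2\le Cu_*^{3/2}$. By (F4), $\max_u|T_u+S_u|/\sqrt{\nu_n}=O_p(u_*^{1/4})$. Lemma A.3 now shows that, w.p.a. 1,

$$\hat u=\arg\max_{u\in\mathcal J}\Big\{\frac{T_u+S_u}{\sqrt{\nu_n}}-D_u+e_u\Big\},\qquad\max_u|e_u|=O_p(n^{-c}). \tag{A.13}$$

### A.3 Gaussian Approximation

**Lemma A.4.** *Let $\varepsilon$ be as in (F4). For $l\le J$, let $Q_l=\varepsilon'A_l\varepsilon+a_l'\varepsilon$, where $A_l$ is symmetric with zero diagonal. Suppose that*

$$\|A_l\|\le\epsilon,\qquad a_{li}^2+\sum_jA_{l,ij}^2\le K^2/n\quad\text{for all }l,i.$$

*Let $Q^G$ be a centered Gaussian vector whose covariances are within $\delta$ of those of $Q$. Let $F$ be smooth and bounded. Suppose that, for each of the orders one, two and three, the absolute values of its partial derivatives sum to at most $M$. Then*

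$$|EF(Q)-EF(Q^G)|\le CM\{J^{3/4}K^3n^{-1/2}+\epsilon K\ln(2J)+\delta\}.$$

*Proof.* Replace the $\varepsilon_i$ one at a time by independent standard normal variables $z_i$. Each $Q_l$ is affine in the coordinate being replaced. Its intercept and slope are independent of that coordinate, and the slope has fourth moment at most $CK^4/n^2$. So the largest absolute slope has third moment at most $CJ^{3/4}K^3n^{-3/2}$. The first two moments of $\varepsilon_i$ and $z_i$ agree. Third-order Taylor expansions, summed over $i$, give the first term of the bound.

Now let the inputs be Gaussian. Since $\operatorname{tr}A_l=0$, integration by parts gives

$$E[Q_lh(Q)]=\sum_mE[\Theta_{lm}\partial_mh(Q)],\qquad\Theta_{lm}=(A_lz+a_l)'(2A_mz+a_m).$$

Here $E\Theta_{lm}=\operatorname{Cov}(Q_l,Q_m)$. The variable $\Theta_{lm}-E\Theta_{lm}$ is a centered Gaussian quadratic form plus a linear form, both with coefficient norm at most $C\epsilon K$. It is subexponential on that scale, so

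$$E\max_{l,m}|\Theta_{lm}-E\Theta_{lm}|\le C\epsilon K\ln(2J).$$

Take $Q^G$ independent of $Q$, and let $Q(x)=\sqrt x\,Q+\sqrt{1-x}\,Q^G$. Then

$$\frac d{dx}EF(Q(x))=\frac12\sum_{l,m}E\big[\{\Theta_{lm}-\operatorname{Cov}(Q_l^G,Q_m^G)\}\,\partial_{lm}F(Q(x))\big].$$

Integrating over $x\in(0,1)$ gives the other two terms. ∎

I apply the lemma to $Q=(T_u,S_u)_{u\in\mathcal J'}$. Let $\hat\Sigma_{uv}$ be the sample mean of $\phi_u\phi_v'$. By (A.8),

$$\operatorname{tr}(H_uH_v)=\|\hat\Sigma_{uu}^{-1/2}\hat\Sigma_{uv}\hat\Sigma_{vv}^{-1/2}\|_F^2=\operatorname{tr}(\Pi_u\Pi_v)+O(k_*n^{-c}).$$

Also $\sum_i(H_u)_{ii}(H_v)_{ii}\le Ck_*^2/n$. Lemmas A.1 and A.2, with (A.1) and (A.8), now give, uniformly on $\mathcal J'$,

$$\operatorname{Cov}(T_u,T_v)=\rho+(1-\rho)1\{u=v\}+O(n^{-c}),$$

$$\operatorname{Cov}(S_u,S_v)=\tau_n\Gamma(u-v)+O(n^{-c}),\qquad\operatorname{Cov}(T_u,S_v)=0.$$

Let $Z_0,Z_1,\dots$ be independent standard normal variables. Let $(Z_u')$ be an independent centered stationary Gaussian sequence with covariance $\Gamma$. Define

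$$T_u^G=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_u,\qquad S_u^G=\sqrt{\tau_n}\,Z_u'.$$

Lemma A.4 applies with $J\le Cn^{1/5}$, $K^2=C\lambda_n$ and $\epsilon=k_*^{-1/2}$. It yields

$$|EF(T,S)-EF(T^G,S^G)|\le CMn^{-c}. \tag{A.14}$$

### A.4 The Gaussian Maximizer

Put $\alpha=\sqrt{(1-\rho)/\nu_n}$ and

$$U_u=\alpha Z_u+\sqrt{1-\alpha^2}\,Z_u',\qquad M_u=\sqrt{1-\alpha^2}\,Z_u-\alpha Z_u'.$$

Then $(T_u^G+S_u^G)/\sqrt{\nu_n}$ equals $U_u$ plus a term that does not depend on $u$. Let $\check u$ maximize $U_u-D_u$ on $\mathcal J$.

**Lemma A.5.** *For fixed $L$,*

$$\big((\check u-u_*)/w_n,\;M_{\check u},\;Z_{\check u+1},\dots,Z_{\check u+L}\big)\xrightarrow{d}N(0,I_{L+2}),$$

*and $U_{\check u}=\ell_n+o_p(1)$. W.p.a. 1, the largest value of $U_u-D_u$ exceeds all the others by at least $c/\ln n$.*

*Proof.* Define $\ell$ by $\Lambda\ell^{-3/2}e^{-\ell^2/2}=1$, and put $w=\Lambda/\sqrt\ell$. Since $\ln\Lambda=\ell_n^2/2+O(\ln\ln n)$, we have $\ell=\ell_n+o(1)$ and $w\sim w_n\to\infty$.

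Fix $x,y\in\mathbb R$ and $z\in\mathbb R^{L+1}$, and let $u=\lfloor u^\circ+xw\rfloor$. Call $v\in\mathcal J$ *far* if $|v-u|>\ell^3$. I first show that

$$P\Big(\max_{v\text{ far}}(U_v-D_v)\le\ell+y/\ell\Big)\to\exp(-e^{-y}). \tag{A.15}$$

Indices with $|v-u^\circ|>\ell\Lambda$ have $D_v\ge\ell^2/3$ and can be dropped by a union bound. For the remaining $O(\ell\Lambda)$ indices, (F3) and Lemma A.1(c) bound the error from treating the $U_v$ as independent by

$$C\ell\Lambda(\ln n)\exp\{-(\ell-1)^2/(1+\bar r)\}=\Lambda^{1-2/(1+\bar r)+o(1)}\to0.$$

By (A.12), the normal tail expansion and dominated convergence of Riemann sums,

$$\sum_{v\text{ far}}\{1-\Phi(\ell+y/\ell+D_v)\}\sim\frac{e^{-\ell^2/2-y}}{\ell\sqrt{2\pi}}\;w\sqrt{2\pi}=e^{-y}.$$

The summands tend to zero uniformly, so (A.15) follows.

The vector $\zeta_u=(U_u,M_u,Z_{u+1},\dots,Z_{u+L})$ is standard normal. Condition on $\zeta_u=\zeta:=(\ell+y/\ell+D_u,\,z)$. The conditional law of $(U_v)$ is the unconditional law of $(U_v+a_v'(\zeta-\zeta_u))$, where $a_v=\operatorname{Cov}(\zeta_u,U_v)$. There are two cases.

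- For far $v$, $|a_v|\le C\ell^{-3}$. The added term is then uniformly $O_p(\ell^{-2})$, which does not affect the limit (A.15).
- For the at most $2\ell^3$ other indices $v\ne u$, the conditional mean is at most $\bar r\ell+O(1)$ and the variance is at most one. The probability that any of them exceeds $\ell-1$ tends to zero.

So the conditional probability that $U_u-D_u$ exceeds every other value by at least $\ell^{-2}$ tends to $\exp(-e^{-y})$.

Let $\varphi$ be the standard normal density. Since $\ell D_u\to x^2/2$, the density of $\ell(U_u-D_u-\ell)$ at $y$ is

$$\ell^{-1}\varphi(\ell+y/\ell+D_u)\sim w^{-1}\varphi(x)e^{-y}.$$

Let $\mathcal G$ be the event that the winner leads by at least $\ell^{-2}$, and let $\vartheta$ be an independent uniform variable on $[0,1]$. Consider the vector

$$\big((\check u+\vartheta-u^\circ)/w,\ \ell(U_{\check u}-D_{\check u}-\ell),\ M_{\check u},\ Z_{\check u+1},\dots,Z_{\check u+L}\big).$$

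We have shown that its subprobability density on $\mathcal G$ converges pointwise to

$$\varphi(x)\,e^{-y}\exp(-e^{-y})\prod_j\varphi(z_j).$$

This limit integrates to one. Fatou's lemma gives $P(\mathcal G)\to1$, and Scheffé's lemma gives convergence in distribution. Finally, $D_{\check u}=O_p(1/\ell)$, so $U_{\check u}=\ell+O_p(1/\ell)$. ∎

### A.5 Proofs of the Theorems

*Proof of Theorems 1 and 2.* It suffices to argue along subsequences on which $\varsigma_n$ converges to some $\varsigma\in[\sqrt\rho,1]$. Since $Z_u=\alpha U_u+\sqrt{1-\alpha^2}M_u$, Lemma A.5 gives

$$T^G_{\check u}=\mu_n+\sqrt\rho\,Z_0+\sqrt{(1-\rho)(1-\alpha^2)}\,M_{\check u}+o_p(1).$$

The variable $Z_0$ is independent of everything in Lemma A.5, and $\rho+(1-\rho)(1-\alpha^2)=\varsigma_n^2$. Define

$$\Xi_u=\big((u-u_*)/w_n,\;T_u-\mu_n,\;T_{u+1},\dots,T_{u+L}\big),$$

and define $\Xi_u^G$ in the same way from $T^G$. Then $\Xi^G_{\check u}$ has a centered normal limit. Its first two coordinates have variances $1$ and $\varsigma^2$. Its last $L$ coordinates have variances one and correlations $\rho$.

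To transfer this limit to the data, put $\theta=(\ln n)^3$. Define weights on $\mathcal J$, summing to one, by

$$p_u\propto\exp\big[\theta\{(T_u+S_u)/\sqrt{\nu_n}-D_u\}\big].$$

For a bounded function $\chi$ with bounded derivatives of all orders, let

$$F_1=\sum_up_u^2,\qquad F_2=\sum_up_u\,\chi(\Xi_u).$$

For $j\le3$, the absolute values of the $j$th order partial derivatives of $p_u$ sum to at most $C\theta^jp_u$. So (A.14) applies to $F_1$ and $F_2$ with $M=C\theta^3$.

In the Gaussian model, the gap in Lemma A.5 gives $1-p_{\check u}\le ne^{-c(\ln n)^2}$ w.p.a. 1. Thus $EF_1\to1$ and $EF_2-E\chi(\Xi^G_{\check u})\to0$. By (A.14), both limits also hold when $F_1$ and $F_2$ are evaluated at $(T,S)$.

Since $\max_up_u\ge F_1$, the largest weight computed from the data tends to one in probability. When it exceeds $3/4$, the corresponding value of $(T_u+S_u)/\sqrt{\nu_n}-D_u$ leads all the others by at least $(\ln3)/\theta$. This dominates the remainder in (A.13). Hence $p_{\hat u}\xrightarrow{p}1$ and $F_2-\chi(\Xi_{\hat u})\xrightarrow{p}0$. It follows that

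$$\Xi_{\hat u}\text{ has the same limit in distribution as }\Xi^G_{\check u}. \tag{A.16}$$

The first coordinate gives Theorem 1. The second gives $T_{\hat u}=O_p(\sqrt{\ln n})$, so Lemma A.3(c) yields

$$t_s(\hat u)=T_{\hat u}+o_p(1). \tag{A.17}$$

This proves the limit for $t_s(\hat u)$. The limit for $t_s(\lfloor u_*\rfloor)$ follows from Lemma A.3(c) and (A.14), applied to a function of $T_{\lfloor u_*\rfloor}$ alone.

Statements 1 and 2, and sufficiency in statement 3, follow from (1.1) and the fact that $\varsigma_n\to1$ when $\lambda_n\to\infty$. If $\lambda_n/\ln n$ does not tend to infinity, then statement 1 or 2 applies along a subsequence. The limiting rejection probability on that subsequence exceeds the nominal level. ∎

*Proof of Theorem 3.* By (A.13) and Lemma A.3(d), all incorrect models are rejected w.p.a. 1. By (A.17), the statistics of all correct restricted models equal $T_{\hat u}+o_p(1)$. The limit of $(T_{\hat u}-\mu_n)/\varsigma_n$ is continuous. So, outside an event of probability $o(1)$, these models are either all accepted or all rejected.

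They are all accepted with probability $\Phi((\gamma_n-\mu_n)/\varsigma_n)+o(1)$. In that case UT stops at the least correct dimension, and so does DT if there are no gaps. If they are all rejected, only the nonparametric model is accepted. The criterion for consistency follows because $\rho\le\varsigma_n^2\le1$. ∎

*Proof of Theorem 4.* Keep the definitions of $R_u$, $T_u$ and $S_u$ based on $g$. The perturbation adds $\delta_n(I-H_u)(\eta-\Pi_u^0\eta)$ to the unrestricted residuals. By (A.4), this vector has norm at most $C\delta_n\sqrt{\mathcal R(u)}$.

The union bound in the proof of Lemma A.3(a) then shows that $RSS(u)$ changes by $O_p(\delta_n\mathcal R(u))$, uniformly over the search range. On $[u_*/2,2u_*]$ this is $O_p(\sqrt{k_*}n^{-c})$, by (A.1). So Lemma A.3(a) and (b), (A.13) and (A.16) continue to hold.

For $u\in\mathcal J'$, the numerator $Y'B_uY$ changes by

$$\delta_n^2|B_u\eta|^2+2\delta_n\eta'B_uR_u+2\delta_n\eta'B_u\varepsilon.$$

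By (A.11), the first term is $\sqrt{2k_*}\{\Delta_s(\eta)+o(1)\}$. The second is $o(\sqrt{k_*})$, because $|B_uR_u|=o(k_*^{1/4})$. By (F4), the third is uniformly $O_p(u_*^{1/4}k_*^{1/4})$, which is $o_p(\sqrt{k_*})$ since $d\ge2$. The denominator of $\xi_s(u)$ remains $1+O_p(n^{-1/2})$.

Therefore $t_s(u)=T_u+\Delta_s(\eta)+o_p(1)$ at $u=\hat u+1,\dots,\hat u+L$ and at $u=\lfloor u_*\rfloor$. The last $L$ coordinates of (A.16) give the first limit, and (A.14) gives the second. ∎
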